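# Approximate equilibria from signs in polynomial time: smooth complementarity problems on the simplotope under the weak axiom

Claude

*Autonomous unpublished manuscript*

**Abstract**

The product-process and the exponent-process for the nonlinear complementarity problem on the simplotope are defined by ordinal data. The first uses the largest component of the excess function in each block, and the second uses the signs of all components. We prove that either kind of data is enough for a polynomial approximation scheme, provided the function is bounded from below, has a Lipschitz derivative and satisfies the weak axiom of revealed preference. A deterministic algorithm that sees only signs, or only best replies, reaches a point at which no component exceeds $\varepsilon$. Its running time is polynomial in the dimension, $1/\varepsilon$ and the smoothness bound. A yes-or-no accuracy test serves only to recognize that point. No monotonicity, strictness or nondegeneracy is assumed. The proof rests on a rigidity property: along approximate solutions of the restricted problems, the factors by which the weak axiom falls short of monotonicity nearly telescope. An example shows that best-reply dynamics can cycle under the form of the axiom that we use.

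Keywords: complementarity, adjustment process, weak axiom, sign vector, polynomial algorithm

## 1. Introduction

Let $S=S^{n_1}\times\dots\times S^{n_N}$ be a product of unit simplices of positive dimension. Its points have $m=\sum_j(n_j+1)$ coordinates $x_{jk}$, grouped in blocks $x_1,\dots,x_N$. Consider a function $z$ with values in $\mathbb R^m$ such that $x_j^Tz_j(x)=0$ in every block. The nonlinear complementarity problem asks for a point with $z(x)\le0$. We call $x$ an *$\varepsilon$-solution* if $z_{jk}(x)\le\varepsilon$ for all $(j,k)$. In an economy $x$ is a price vector and $z$ is the excess demand. In a game $x$ is a strategy profile and $z_{jk}$ is what player $j$ gains by switching to strategy $k$.

Van der Laan and Talman [16] and van den Elzen, van der Laan and Talman [7] introduced adjustment processes for this problem which keep their starting point in memory. The product-process raises, relative to that point, the coordinates with the largest excess in their block. The exponent-process raises the coordinates with positive excess and lowers those with negative excess. Herings [11] proved that the latter process converges for generic exchange economies.

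Neither process refers to the size of an excess. This is part of their economic appeal, since a shortage is easier to observe than the amount of unserved demand. The product-ray and exponent-ray algorithms described by Doup, van den Elzen and Talman [6] follow these processes, but they pivot on the values of $z$, and their efficiency is assessed by experiment. We ask whether the ordinal data themselves lead to an approximate equilibrium quickly.

Some assumption is needed, because for general economies even the values of $z$ do not suffice [17]. The classical assumption is the weak axiom of revealed preference, under which the Walrasian tâtonnement is stable [1]. We need only the following consequence of it, also known as quasimonotonicity of $-z$:

$$\text{there are no } x,y \text{ with } y^Tz(x)<0 \text{ and } x^Tz(y)<0. \tag{1.1}$$

When values are available, the extragradient method has a polynomial bound under the usual forms of the axiom [4]. Both [1] and [4] work by reducing the distance to an equilibrium, and this depends on the relative sizes of the excesses.

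The closest results for ordinal data assume that $z$ is monotone, which means

$$y^Tz(x)+x^Tz(y)\ge0\quad\text{for all }x,y. \tag{1.2}$$

Under (1.2), Hofbauer and Sandholm [12] give Lyapunov functions for best-reply and excess-payoff dynamics in continuous time. Hough [13] proves convergence of generalized fictitious play, and Harks [10] obtains rates under a coercivity condition. With unfavourable tie-breaking, fictitious play can be exponentially slow even in zero-sum games [5]. In another direction, Goldberg and Marmolejo-Cossío [8] solve bimatrix games with polynomially many best-reply queries when one player has a bounded number of strategies.

Condition (1.2) is much stronger than (1.1). It compares magnitudes at different points, and it is not preserved when $z$ is multiplied by a positive function. We know of no earlier polynomial bound from signs or best replies under the weak axiom.

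In this paper we give such a bound. Suppose that $z\ge-1$, that (1.1) holds, and that $z$, its derivative and the Lipschitz constant of its derivative are bounded by $L$. These conditions are required only where all coordinates are at least $\varepsilon/(8m^3)$, so demand may be unbounded at the boundary. Our algorithm announces points and observes only the signs of $z$, or only one best reply per block. It announces an $\varepsilon$-solution within $(mL/\varepsilon)^{O(1)}$ bit operations. Without a test for accuracy, it produces a list of polynomial length that contains an $\varepsilon$-solution.

The algorithm tracks approximate solutions on polytopes that expand from a fixed starting point, as the processes of [7, 16] do. It corrects its errors by implicit best-reply steps. Under (1.2) such a step contracts a Lyapunov function of the type used in [12]. Under (1.1) each step carries an extra factor, and the obvious bound on the product of these factors is exponential. The main new ingredient, Theorem 4.4, shows that the factors nearly telescope as long as the restricted problem remains approximately solved.

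Section 2 introduces the labels and the polytopes. Section 3 shows how one step is computed from labels. The rigidity property is proved in section 4, and the algorithm and its bound are given in section 5. Section 6 relates the algorithm to the adjustment processes and contains the cycling example.

## 2. Labels and expanding polytopes on the simplotope

Let $1/\varepsilon$ and $L$ be positive integers, and put

$$S_\varepsilon=\{x\in S\mid x_{jk}\ge\varepsilon/(8m^3)\text{ for all }(j,k)\}.$$

For $b\in\mathbb R^m$ write $\sigma_j(b)=\sum_kb_{jk}$. The tangent space of $S$ is $T=\{d\mid\sigma_j(d)=0\text{ for all }j\}$. Norms are Euclidean, and $J(x):T\to\mathbb R^m$ is the derivative of $z$ at $x$. We write

$$g(x,y)=y^Tz(x).$$

**Assumptions.** On $S_\varepsilon$ the following hold.

- (A1) $x_j^Tz_j(x)=0$ and $z_{jk}(x)\ge-1$ for all $j,k$.
- (A2) $\|z(x)\|\le L$, $\|J(x)\|\le L$ and $\|J(x)-J(y)\|\le L\|x-y\|$.
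- (A3) $g(x,y)$ and $g(y,x)$ are never both negative.

If $x$ is not an $\varepsilon$-solution, choose $(j,k)$ with $z_{jk}(x)>\varepsilon$. Let $e^x\in T$ be the $k$-th unit vector minus $x_j$ in block $j$, and zero in the other blocks. Then

$$(e^x)^Tz(x)>\varepsilon,\qquad\|e^x\|\le\sqrt2. \tag{2.1}$$

**Parameters.** Put

$$\kappa=8m^3L/\varepsilon\ge64,\qquad\Delta=\kappa^{-p},\qquad\delta=\Delta\kappa^{-4},\qquad\eta=\kappa^{-q}.$$

The symbol $O^*(h)$ denotes a quantity of norm at most $\kappa^ch$, where $c$ is an absolute constant that does not depend on $p$ and $q$. We first take the integer $p$ large enough for the finitely many estimates below in which a term $O^*(\Delta^\alpha)$, with $\alpha>0$ fixed, must be small. We then take the integer $q>p$ so large that the terms $O^*(\eta)$ below are at most $\delta/2$. Thus $p$ and $q$ are absolute constants.

**Definition 2.1** Let $K$ be one of the polytopes

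$$K^P=S,\qquad K^E=\{\tau\in[0,1]^m\mid\sigma_j(\tau)\ge1\text{ for all }j\},$$

and let $M(x)=\max_{\tau\in K}\tau^Tz(x)$. A *label* of $x$ is a 0–1 vector $\tau\in K$ with $\tau^Tz(x)\ge M(x)-\eta^2$.

For $K^P$ one obtains a label by naming a largest component in each block. For $K^E$ one obtains it from the signs, by putting $\tau_{jk}=1$ exactly when $z_{jk}(x)\ge0$. By (A1) every block has such a component. These labels attain $M(x)$ exactly, and the tolerance $\eta^2$ allows for small errors of observation.

Both polytopes are products over the blocks and contain $S$. Replacing block $j$ of $x$ by a unit vector shows that $z_{jk}(x)\le M(x)$.

**Definition 2.2** Let $v$ be the barycentre of $S$ and let $\bar t=1-\varepsilon/(4m)$. For $0\le t\le\bar t$ put

$$U(t)=(1-t)v+tK,\qquad C(t)=\{(b_1/\sigma_1(b),\dots,b_N/\sigma_N(b))\mid b\in U(t)\},$$

$$W_j(x,t)=\max_{b\in U(t)}b_j^Tz_j(x),\qquad W(x,t)=\sum_jW_j(x,t)=(1-t)v^Tz(x)+tM(x).$$

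We omit $t$ from $W$ and $W_j$ when it is fixed. The next lemma shows that $W$ measures the error in the problem restricted to $C(t)$.

**Lemma 2.3** The sets $C(t)$ are convex and increase with $t$. For $x\in C(t)$ the following hold.

a) $\|x-v\|\le t\sqrt m$, and $x+d\in S_\varepsilon$ for every $d\in T$ with $\|d\|\le1/\kappa$.

b) $W_j(x)\ge0$ for all $j$, and $W(x)/m\le\max_{y\in C(t)}g(x,y)\le W(x)$.

c) $|W(x,t)-W(x,t')|\le\kappa|t-t'|$. If $W(x,\bar t)\le\varepsilon/2$, then $x$ is an $\varepsilon$-solution.

*Proof.* Each block of $C(t)$ is the intersection of a simplex with a convex cone. The sets $U(t)$ increase because $v\in K$. For $b=(1-t)v+t\tau\in U(t)$ we have $1\le\sigma_j(b)\le n_j+1$.

Let $x$ correspond to this $b$. Then $x_j-v_j=t(\tau_j-\sigma_j(\tau)v_j)/\sigma_j(b)$, which has norm at most $t\|\tau_j\|$. Also $x_{jk}\ge(1-\bar t)/m^2=\varepsilon/(4m^3)$. This proves a).

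Since $b_j^Tz_j(x)=0$, we have $W_j(x)\ge0$. The rest of b) follows from $1\le\sigma_j\le m$ on $U(t)$.

The first part of c) follows from $|M(x)-v^Tz(x)|\le L\sqrt m$. For the second part, $v^Tz(x)\ge-N\ge-m/2$ gives $\bar tM(x)\le\varepsilon/2+\varepsilon/8$, and $\bar t\ge7/8$. $\square$

By a), all the small displacements of points of $C(t)$ made below stay in $S_\varepsilon$.

## 3. A step computed from labels

Fix $t$ and $x\in C(t)$. For $b\in U(t)$ define $y(b)$ by

$$y_j(b)=(1-\eta\sigma_j(b))x_j+\eta b_j. \tag{3.1}$$

This is a convex combination of $x_j$ and $b_j/\sigma_j(b)$. Hence $y(b)\in C(t)$, and $\|y(b)-x\|\le\kappa\eta$. We want $b$ to be nearly a best reply at the *new* point. Its error is

$$\gamma(b)=W(y(b))-b^Tz(y(b))\ge0.$$

If $\tau$ is a label of $y(b)$, we write $\ell(b)=(1-t)v+t\tau$. Then $(\ell(b)-b)^Tz(y(b))\ge\gamma(b)-\eta^2$.

A *model* is a pair $\theta=(c,B)$ consisting of an $m$-vector and an $m\times m$ matrix. We view it as a point of $\mathbb R^r$ with $r=m+m^2$. It is *admissible* if $B+B^T$ is negative semidefinite. A label of $y(b)$ defines the linear function

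$$\Lambda_b(c,B)=(\ell(b)-b)^T(c+Bb).$$

**Lemma 3.1** If $x\in C(t)$ is not an $\varepsilon$-solution, there is an admissible model $\theta^*=O^*(1)$ such that, for all $b\in U(t)$ and all choices of labels,

$$\Lambda_b(\theta^*)\ge\gamma(b)/4-O^*(\eta^2).$$

*Proof.* Write $a=z(x)$ and $J=J(x)$. By (2.1) there is an $e\in T$ with $a^Te=1$ and $e=O^*(1)$.

We first recall the differential form of the weak axiom (cf. [14]). Let $d_0\in T$ with $a^Td_0=0$, and put $y=x+sd_0-s^3e$ for small $s>0$. Then $g(x,y)=-s^3<0$. By (A3),

$$0\le g(y,x)=-(y-x)^Tz(y)=-s^2d_0^TJd_0+o(s^2).$$

Hence $d_0^TJd_0\le0$.

Decompose $d\in T$ as $d=d_0+(a^Td)e$, and define the linear function

$$w(d)=d_0^TJe+e^TJd_0+(a^Td)\,e^TJe.$$

It has norm $O^*(1)$, and $d^TJd=d_0^TJd_0+(a^Td)w(d)$. Consider the rescaled function $\tilde z(y)=(1-w(y-x))z(y)$. Its derivative at $x$ is $\tilde Jd=Jd-w(d)a$, so $d^T\tilde Jd\le0$ on $T$. At the points $y(b)$ the scaling factor lies in $[\frac12,2]$.

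Let $\Pi:\mathbb R^m\to T$ be given by $(\Pi b)_j=b_j-\sigma_j(b)x_j$. Then $y(b)=x+\eta\Pi b$. Moreover $(\Pi^Tu)_j=u_j-(x_j^Tu_j)\mathbf 1$, where $\mathbf 1$ is a vector of ones. Differentiating $y_j^T\tilde z_j(y)=0$ at $x$ gives $x_j^T(\tilde J\Pi b)_j=-b_j^Ta_j$. Put

$$B^*=\eta\,\Pi^T\tilde J\Pi,\qquad c_j^*=a_j-\eta W_j(x)\mathbf 1.$$

The model $\theta^*=(c^*,B^*)$ is admissible, and Taylor's formula gives

$$\tilde z_j(y(b))=(c^*+B^*b)_j+\eta\,(W_j(x)-b_j^Ta_j)\mathbf 1+O^*(\eta^2).$$

The numbers $W_j(x)-b_j^Ta_j$ are nonnegative, and their sum is $\gamma(b)+O^*(\eta)$. Taking the inner product with $\ell(b)-b$, we obtain

$$\Lambda_b(\theta^*)\ge\gamma(b)/2-\eta m\gamma(b)-O^*(\eta^2).$$

Since $\eta m\le1/4$, the lemma follows. $\square$

The labels do not determine $\theta^*$. We therefore keep an ellipsoid of models and try the step that is right for its centre. The answer either certifies the step or cuts the ellipsoid. This device is adapted from the pricing algorithm of Cohen, Lobel and Paes Leme [3]. We use two published results.

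The first is that rational convex quadratic programs can be solved exactly in polynomial time [15]. For a rational admissible model this yields a point $b\in U(t)$ with

$$(b'-b)^T(c+Bb)\le0\quad\text{for all }b'\in U(t). \tag{3.2}$$

Indeed, write $U(t)=\{b\mid Gb\le u\}$. Minimize $u^T\lambda-b^T(c+Bb)$ subject to $Gb\le u$, $\lambda\ge0$ and $G^T\lambda=c+Bb$. The minimum is zero because (3.2) has a solution, and every minimizer satisfies (3.2).

The second is the shallow-cut ellipsoid method [9, section 3.3]. Let $\Theta$ be an unknown closed convex subset of a known ball of radius $R$ in $\mathbb R^r$. The method presents rational ellipsoids $E\supseteq\Theta$ with centres $\theta_E$. For each of them we either stop, or supply a nonzero linear function $\Lambda$ such that

$$\Lambda\ge\Lambda(\theta_E)-h/(r+1)\ \text{ on }\Theta,\qquad\text{where }h=\max_E\Lambda-\Lambda(\theta_E). \tag{3.3}$$

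If we never stop, the volume of $E$ falls below any given $V>0$ in time polynomial in $r$, $\log R$, $\log(1/V)$ and the encoding length of the functions supplied.

**Lemma 3.2** Suppose $x\in C(t)$ is not an $\varepsilon$-solution. Using only labels of points $y(b)$, one can compute a $b\in U(t)$ with $\gamma(b)=O^*(\eta^2)$. The number of labels and the encoding length of $b$ are polynomial in $m$, $\log\kappa$ and the encoding length of $t$. The time is polynomial in these quantities and the encoding length of $x$.

*Proof.* Let $\Theta$ be the set of admissible models within distance $\eta^2$ of $\theta^*$. It lies in a known ball of radius $O^*(1)$. It contains the ball of radius $\eta^2/(2m)$ around $(c^*,B^*-\frac{\eta^2}{2m}I)$. By Lemma 3.1 there is a known $\nu=\kappa^{c_0}\eta^2$, with $c_0$ an absolute constant, such that

$$\Lambda_b\ge\gamma(b)/4-\nu\quad\text{on }\Theta. \tag{3.4}$$

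Suppose an ellipsoid $E$ is presented. If its centre is not admissible, Gaussian elimination gives a vector $u$ with $u^TBu>0$ at the centre. We supply $\Lambda(c,B)=-u^TBu$, which satisfies (3.3).

If the centre is admissible, we solve (3.2) for it and ask for a label of $y(b)$. Then $\Lambda_b(\theta_E)\le0$. Let $h=\max_E\Lambda_b-\Lambda_b(\theta_E)$. If $h>(r+1)\nu$, then (3.4) shows that $\Lambda_b$ satisfies (3.3), and we supply it. Otherwise we stop and return $b$. In that case $\Lambda_b(\theta^*)\le(r+1)\nu$, so (3.4) gives $\gamma(b)\le4(r+2)\nu$.

Since $\Theta$ contains a ball of radius $\eta^2/(2m)$, we stop within the stated bounds. The point $x$ enters the computation only through (3.1). $\square$

## 4. The weak axiom near the solutions of a restricted problem

Throughout this section $t$ is fixed. Monotonicity would give $-g(y,x)\le g(x,y)$. Section 5 derives from (A3) a similar inequality with a factor $\rho(x,y)=1+O^*(\|y-x\|)$ on the right. That estimate alone allows the product of the factors along a path to be exponential in $\kappa$. We now define $\rho$ and show that the product is in fact polynomial.

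**Definition 4.1** A finite set $X\subset C(t)$ with a distinguished point $x^0$ is *flat* if $W\le\Delta$ on $X$ and the set

$$H=\{(x+y)/2\mid x,y\in X\}$$

contains no $\varepsilon$-solution. Note that $X\subseteq H$.

**Lemma 4.2** Let $X$ be flat. Then $W=O^*(\Delta^{1/2})$ on $H$. Moreover there is an $e\in T$, depending only on $t$ and $x^0$, such that $\|e\|\le\sqrt{2N}$ and

$$P(u):=e^Tz(u)\ge\kappa^{-2}\quad\text{for all }u\in H.$$

*Proof.* Let $x\in X$ and $y\in C(t)$, and put $y'=y-(\Delta/\varepsilon)e^x$. By Lemma 2.3b and (2.1) we have $g(x,y')<0$. Hence $g(y',x)\ge0$, and so $g(y,x)\ge-O^*(\Delta)$. Since $g$ is linear in its second argument,

$$g(y,u)\ge-O^*(\Delta)\quad\text{for all }y\in C(t),\ u\in H. \tag{4.1}$$

Let $u\in H$ and $u'\in C(t)$, and take $y=(1-s)u+su'$ with $s=\Delta^{1/2}$. From $0=g(y,y)=(1-s)g(y,u)+sg(y,u')$ we get $g(y,u')\le O^*(\Delta/s)$. Therefore $g(u,u')\le O^*(\Delta^{1/2})$. Lemma 2.3b now gives the first claim.

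If $t\le1/\kappa$, take $e=e^{x^0}$. By Lemma 2.3a,

$$P(u)\ge\varepsilon-4Lt\sqrt m\ge\varepsilon/2.$$

If $t>1/\kappa$, take $e=x^0-v$, so that $P(u)=g(u,x^0)-v^Tz(u)$. The first term is at least $-O^*(\Delta)$ by (4.1). For the second term, $M(u)>\varepsilon$ gives

$$-(1-t)v^Tz(u)=tM(u)-W(u)\ge\varepsilon/\kappa-O^*(\Delta^{1/2})>0.$$

Thus $P(u)\ge\varepsilon/(2\kappa)\ge\kappa^{-2}$. $\square$

With this $e$ we define, for $x\in H$ and $y\in C(t)$,

$$A(x,y)=-x^TJ(y)e,\qquad\rho(x,y)=A(x,y)/P(x).$$

The function $A$ is linear in its first argument. Differentiating $y^Tz(y)=0$ in the direction $e$ gives $-y^TJ(y)e=P(y)$. Hence

$$A(x,x)=P(x),\qquad A(x,y)=P(y)+(y-x)^TJ(y)e. \tag{4.2}$$

Also $|A|\le mL\le\kappa/32$, so $|\rho|\le\kappa^3/32$.

**Lemma 4.3** Let $X$ be flat. For $x,y\in H$,

$$A(x,y)A(y,x)=P(x)P(y)+O^*(\Delta^{1/4}).$$

Moreover $A(x,y)>0$ and $1/A(x,y)=O^*(1)$.

*Proof.* Write $\alpha=A(y,x)$, $\beta=A(x,y)$ and $\zeta=\Delta^{1/4}$. By Lemmas 4.2 and 2.3b, both $g(x,y)$ and $g(y,x)$ are at most $O^*(\zeta^2)$. For $s,s'=O^*(\zeta)$, Taylor's formula therefore gives

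$$g(x+se,\,y+s'e)\le-\alpha s+P(x)s'+O^*(\zeta^2),$$
$$g(y+s'e,\,x+se)\le P(y)s-\beta s'+O^*(\zeta^2).$$

By (A3) the two right-hand sides cannot both be negative.

Let $D=\alpha\beta-P(x)P(y)$ and choose

$$(s,s')=\zeta\,\mathrm{sgn}(D)\,\big(\beta+P(x),\ \alpha+P(y)\big).$$

Both linear parts then equal $-\zeta|D|$. Hence $D=O^*(\zeta)$, which is the first claim.

It follows that $\alpha\beta\ge\kappa^{-4}/2$. If $\alpha$ and $\beta$ were both negative, the choice $s=s'=-\zeta$ would make both right-hand sides at most $-\kappa^{-2}\zeta+O^*(\zeta^2)<0$. So both are positive. The lower bound follows from $\alpha,\beta\le\kappa$. $\square$

Thus $\rho(x,y)\rho(y,x)$ is close to one. The weak axiom concerns only pairs of points, but by using midpoints we can pass to triples. The result is similar in spirit to the description of maps that are pseudomonotone together with their negatives by Bianchi, Hadjisavvas and Schaible [2], which we do not use.

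**Theorem 4.4** Let $X$ be flat. For all $x,y,u\in X$,

$$\log\rho(x,y)+\log\rho(y,u)=\log\rho(x,u)+O^*(\Delta^{1/8}).$$

*Proof.* For $u\in H$ let $F_u(y)=A(y,u)/P(u)$. This function is linear in $y$. On $H$ it is positive, and both it and its reciprocal are $O^*(1)$. Lemma 4.3 says that

$$\frac1{F_u(y)}=\frac{A(u,y)}{P(y)}+O^*(\Delta^{1/4})\qquad(u,y\in H),$$

and the main term on the right is linear in $u$.

Take $x,x'\in X$ and let $\bar x$ be their midpoint. It follows that $F_{\bar x}$ is nearly a harmonic mean:

$$F_{\bar x}(y)=\frac{2F_x(y)F_{x'}(y)}{F_x(y)+F_{x'}(y)}+O^*(\Delta^{1/4})\qquad(y\in H). \tag{4.3}$$

Now take $y^1,y^2\in X$, and put $a_i=F_x(y^i)$, $b_i=F_{x'}(y^i)$ and $s_i=a_i+b_i$. Apply (4.3) at $y^1$, at $y^2$ and at their midpoint. Since $F_x$, $F_{x'}$ and $F_{\bar x}$ are linear,

$$\frac{(a_1+a_2)(b_1+b_2)}{s_1+s_2}-\frac{a_1b_1}{s_1}-\frac{a_2b_2}{s_2}=O^*(\Delta^{1/4}).$$

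Substituting $b_i=s_i-a_i$ shows that the left-hand side equals

$$\frac{a_1^2}{s_1}+\frac{a_2^2}{s_2}-\frac{(a_1+a_2)^2}{s_1+s_2}=\frac{(a_1b_2-a_2b_1)^2}{s_1s_2(s_1+s_2)}.$$

Hence $a_1b_2-a_2b_1=O^*(\Delta^{1/8})$. In terms of $A$ this reads

$$A(y^1,x)A(y^2,x')-A(y^2,x)A(y^1,x')=O^*(\Delta^{1/8}).$$

So all $2\times2$ minors of $A$ on $X\times X$ are small. In particular, for $x,y,u\in X$,

$$A(x,y)A(y,u)=A(y,y)A(x,u)+O^*(\Delta^{1/8}).$$

Divide by $P(x)P(y)$ and use $A(y,y)=P(y)$. By the lower bound in Lemma 4.3 we may take logarithms, which gives the theorem. $\square$

The error $\Delta^{1/8}$ is much larger than the step length $\eta$. We therefore apply the theorem to groups of steps.

**Corollary 4.5** Let $X=\{x^0,\dots,x^k\}$ be flat, with $\|x^{i+1}-x^i\|\le\kappa\eta$ and $k\eta\le\kappa$. Then

$$\prod_{i=h}^{k-1}\rho(x^i,x^{i+1})\le\kappa^3\qquad(0\le h\le k).$$

*Proof.* For $x\in X$ define the linear function

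$$\omega_x(d)=\big(e^TJ(x)d+d^TJ(x)e\big)/P(x).$$

By (4.2) and (A2), for $x,x'\in X$ and $y\in C(t)$,

$$\rho(x,y)=1+\omega_x(y-x)+O^*(\|y-x\|^2),\qquad\omega_x-\omega_{x'}=O^*(\|x-x'\|). \tag{4.4}$$

Let $\lambda=\Delta^{1/16}\ge\eta$. Divide the steps from $h$ to $k$ into at most $2\kappa/\lambda+1$ consecutive groups, each of at most $\lambda/\eta$ steps. For a group leading from $x^a$ to $x^b$, (4.4) gives

$$\sum_{i=a}^{b-1}\log\rho(x^i,x^{i+1})=\omega_{x^a}(x^b-x^a)+O^*(\lambda^2)=\log\rho(x^a,x^b)+O^*(\lambda^2).$$

Joining the groups by Theorem 4.4 costs a further $O^*(\lambda^2)$ per group. The logarithm of the product is therefore $\log\rho(x^h,x^k)+O^*(\lambda)$, which is at most $\log(\kappa^3/32)+1$. $\square$

## 5. The algorithm

We first estimate the effect of one step. The proof uses the familiar compensation argument of demand theory.

**Lemma 5.1** Let $x$ belong to a flat set. Let $y=y(b)$, where $\gamma(b)=O^*(\eta^2)$. Then $\frac12\le\rho(x,y)\le2$ and

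$$W(y)\le\exp(-\eta/2)\,\rho(x,y)\,W(x)+O^*(\eta^2).$$

*Proof.* The bounds on $\rho$ follow from the expansion in (4.4).

By (3.1), $g(x,y)=\eta b^Tz(x)\le\eta W(x)$. Let $s_0=\eta W(x)/P(x)$. For $s$ slightly larger than $s_0$ we have $g(x,y-se)<0$. Hence (A3) gives

$$0\le g(y-se,x)=g(y,x)+sA(x,y)+O^*(s^2).$$

Letting $s$ decrease to $s_0$ and using $W(x)\le\Delta$, we obtain

$$-g(y,x)\le\eta W(x)\big(\rho(x,y)+O^*(\eta\Delta)\big). \tag{5.1}$$

On the other hand, (3.1) and $y_j^Tz_j(y)=0$ give

$$-g(y,x)=\eta\sum_j\frac{b_j^Tz_j(y)}{1-\eta\sigma_j(b)}.$$

Write $b_j^Tz_j(y)=W_j(y)-\gamma_j$. Here $W_j(y)\ge0$, $\gamma_j\ge0$ and $\sum_j\gamma_j=\gamma(b)$. Since $1+\eta\le(1-\eta\sigma_j(b))^{-1}\le2$,

$$-g(y,x)\ge\eta\big((1+\eta)W(y)-2\gamma(b)\big). \tag{5.2}$$

Combine (5.1) and (5.2), and use $(1+O^*(\eta\Delta))/(1+\eta)\le\exp(-\eta/2)$. $\square$

A *stage* at level $t$ starts from a point $x^0\in C(t)$. It makes $k^*=\kappa/\eta$ steps of Lemma 3.2 and so produces $x^1,\dots,x^{k^*}$.

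**Lemma 5.2** Suppose that $W(x^0)\le2\delta$ and that none of the points $(x^h+x^i)/2$, $0\le h\le i\le k^*$, is an $\varepsilon$-solution. Then $W(x^{k^*})\le\delta$.

*Proof.* We prove by induction on $k\le k^*$ that

$$W(x^k)\le2\delta\kappa^3\exp(-k\eta/2)+\delta/2. \tag{5.3}$$

This holds for $k=0$. Suppose it holds for all indices below $k$. The right-hand side of (5.3) never exceeds $\Delta/4$, so $\{x^0,\dots,x^{k-1}\}$ is flat. Lemma 5.1 gives $W(x^k)\le\Delta/2+O^*(\eta^2)\le\Delta$. Hence $\{x^0,\dots,x^k\}$ is flat as well, with the same vector $e$.

Apply Lemma 5.1 to each of the $k$ steps, and bound the resulting products by Corollary 4.5. This yields

$$W(x^k)\le\kappa^3\exp(-k\eta/2)\,W(x^0)+\kappa^3\,O^*(\eta^2)\sum_{i\ge0}\exp(-i\eta/2).$$

The last term is $O^*(\eta)$, hence at most $\delta/2$. This proves (5.3). Finally, $\kappa^3\exp(-\kappa/2)\le1/4$ for $\kappa\ge64$. $\square$

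The steps of the algorithm are listed below. It terminates as soon as an announced point is an $\varepsilon$-solution.

**Step 0.** Set $t=0$ and $x=v$. Announce $v$.

**Step 1.** Increase $t$ by $\bar t\delta/\kappa$ and set $x^0=x$.

**Step 2.** For $i=0,\dots,k^*-1$, apply Lemma 3.2 at $x^i$, announcing the points whose labels it needs. Let $x^{i+1}$ be the point $y(b)$ for the vector $b$ that it returns.

**Step 3.** Announce the midpoints $(x^h+x^i)/2$ for $0\le h<i\le k^*$. Set $x=x^{k^*}$. If $t<\bar t$, return to step 1.

**Theorem 5.3** There is an absolute constant $c$ with the following property. Let $z$ satisfy (A1)–(A3) on $S_\varepsilon$, and let $K$ be $K^P$ or $K^E$. The algorithm, which is given only $n_1,\dots,n_N$, $L$, $\varepsilon$ and the labels of announced points, announces an $\varepsilon$-solution within $(mL/\varepsilon)^c$ announcements and bit operations.

*Proof.* Suppose that no announced point is an $\varepsilon$-solution. Every iterate has been announced, so Lemma 3.2 applies at every step.

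Initially $W(v,0)=0$. If $x\in C(t)$ and $W(x,t)\le\delta$ before step 1, then Lemma 2.3 gives $x^0\in C(t)$ and $W(x^0,t)\le2\delta$ after it. By Lemma 5.2, $W(x,t)\le\delta$ holds again after step 3. After the last stage we therefore have $W(x,\bar t)\le\delta\le\varepsilon/2$. By Lemma 2.3c the announced point $x$ is an $\varepsilon$-solution, a contradiction.

There are at most $\kappa/\delta$ stages. Each has $\kappa/\eta$ steps and at most $(\kappa/\eta+1)^2$ midpoints. The levels $t$ have encoding length $O(\log\kappa)$, so the vectors $b$ have polynomial length. By (3.1), each step adds only polynomially many bits to a common denominator of the coordinates of $x$. The total cost is thus $\kappa^{O(1)}=(mL/\varepsilon)^{O(1)}$. $\square$

The accuracy test has no influence on which points are announced. If it is omitted, we cut off each call of Lemma 3.2 at its time bound, and take $b=v$ if the call has not returned. Up to the first $\varepsilon$-solution the run is unchanged. So labels alone produce, in polynomial time, a list of points containing an $\varepsilon$-solution.

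## 6. The path followed by the algorithm

The algorithm tracks the conditions $x\in C(t)$ and $W(x,t)=0$ approximately. These conditions say that each $x_j$ is proportional to $(1-t)v_j+t\tau_j$, where $\tau$ maximizes $\tau^Tz(x)$ on $K$.

For $K^P$ this means that $x\ge(1-t)v$, with strict inequality only in coordinates whose excess is largest in their block. These are the conditions of the product-process in [6, section 4].

For $K^E$ it means that in each block the coordinates with positive excess are the largest and those with negative excess are the smallest. For $N=1$ these are the conditions of the exponent-process started at the barycentre. For $N>1$ the rule within each block is the same, but the blocks are synchronized differently than in [6].

With exact signs, the announced points do not change if each $z_{jk}$ is multiplied by an arbitrary function with values in $(0,1]$. Theorem 5.3 therefore also applies to excess functions obtained in this way, although they need be neither smooth nor consistent with the weak axiom.

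We finally show that the plain best-reply dynamics on $S$ can fail under our assumptions, and that these assumptions cannot be reduced to monotonicity by such a rescaling.

**Proposition 6.1** On $S^1\times S^1\times S^1$ there is a $C^\infty$ function $z$ satisfying (A1)–(A3) on all of $S$ for which the best-reply dynamics has a closed orbit containing no solution. No continuously differentiable function satisfying (A1) and (1.2) has the same signs as $z$ on this orbit.

*Proof.* Identify $S$ with $[-1,1]^3$ by $\xi_j=x_{j1}-x_{j2}$. A function $f$ on the cube defines $z$ by

$$z_{j1}=(1-\xi_j)f_j,\qquad z_{j2}=-(1+\xi_j)f_j.$$

Then $g(\xi,\xi')=(\xi'-\xi)^Tf(\xi)$, and the best-reply dynamics is $\dot\xi=\mathrm{sgn}f(\xi)-\xi$.

*The orbit.* On $[0,0.3]$ let $\varphi(s)=1-(1+\tanh0.15)\exp(-s)$, and extend it by $\varphi(s+0.3)=-\varphi(s)$. This function is continuous with Lipschitz constant at most 2. It increases on $[0,0.3]$, and $\varphi(1/8)<0$. Hence there is a $\mu>0$ such that

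$$\varphi(a+h)-\varphi(a)\ge\mu h\qquad(0\le a\le1/8,\ 0<h\le0.3).$$

Indeed, this is clear if $a+h\le0.3$, and otherwise $\varphi(a+h)\ge-\varphi(a)\ge-\varphi(1/8)$.

Choose a smooth function $\psi$ on $[0,0.3]$ that vanishes at the ends and is positive inside. Let it equal 1 on $[0.01,0.11]$, be at most $\mu/5$ on $[1/8,0.3]$, and satisfy $\psi'(0)+\psi'(0.3)<0$. Extend it by $\psi(s+0.3)=-\psi(s)$, and put

$$\xi_j(s)=\varphi(s+j/10),\qquad f_j(\xi(s))=\psi(s+j/10)\qquad(j=1,2,3).$$

The curve $\xi$ is a hexagon of period $0.6$ that solves the best-reply equation. On it $f^T\dot\xi>0$, so it contains no solution.

Modulo $0.3$, one of the three numbers $s+j/10$ lies in $[0.01,0.11]$. For $0<h\le0.3$ it follows that

$$g(\xi(s),\xi(s+h))\ge\mu h-2\cdot(\mu/5)\cdot2h>0.$$

So the hexagon is a simple curve, and for any two distinct points on it one of the two values of $g$ is positive.

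*The extension.* We extend $f$ so that, at each point of the hexagon, its derivative is negative definite on $f^\perp$. Near an interior point of an edge, let $Y$ be the line of that edge. Its direction is not orthogonal to $f$.

Near a corner, let $Y$ be the plane of the two edges, and extend $f$ to $Y$ by adding its increments along the two edges. If coordinate $j$ changes direction at the corner, then $f_j=0$ there and the velocity jumps along the $j$-th axis. This axis is the only direction in $Y$ orthogonal to $f$, and at the corner

$$\partial f_j/\partial\xi_j=(\psi'(0)+\psi'(0.3))/2<0.$$

In both cases let $\pi$ be the orthogonal projection on $Y$. For large $\lambda$, the function $f(\pi\xi)-\lambda(\xi-\pi\xi)$ has the required property near the point considered. These local extensions agree on the hexagon, so a partition of unity joins them and preserves the property.

Condition (A3) now holds in a neighbourhood of the hexagon. Otherwise there would be violating pairs converging to the hexagon. Their two limits must coincide, by the strict inequality above. A limiting unit direction $d$ of their differences would then satisfy $f^Td=0$ and $d^TDf\,d\ge0$, which is impossible. Multiply $f$ by a small nonnegative smooth function that is positive on the hexagon and supported in this neighbourhood. The resulting $z$ satisfies (A1)–(A3) on $S$, for some $L$.

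*No monotone function has these signs.* Suppose $\tilde f$ corresponds to a monotone function with the same signs on the hexagon. Then $V=\tilde f^T\dot\xi$ is positive along the orbit and continuous at the corners. On each edge, $\dot V=\dot\xi^TD\tilde f\,\dot\xi-V\le-V$. This contradicts periodicity. $\square$

The function in this example vanishes away from the orbit, so the example concerns the weak form (A3) of the axiom. Theorem 5.3 holds for that form, and hence for all stronger ones.

Several questions remain. The exponent in Theorem 5.3 is large, and we make no claim of practical efficiency. The bound is polynomial in $1/\varepsilon$ rather than in $\log(1/\varepsilon)$, and the proof uses the Lipschitz continuity of the derivative. We do not know whether labels alone can single out the $\varepsilon$-solution in the list. For $N>1$ the information used by the sum-process, a single largest component over all blocks, is not covered.
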